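# USING NONLINEAR SEPARATION ALGORITHMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a convex set in $\mathbf R^d$ is known only through a separation algorithm that runs in time $t$ and makes $q$ comparisons. Norton, Plotkin and Tardos showed that for fixed $d$ a linear function can be optimized over the set in $O(q^dt)$ time, provided that the comparisons are linear in the input point. Toledo allowed polynomial comparisons of bounded degree, at the price of raising the exponent to $2^d-1$. We show that an exponent polynomial in $d$ suffices. For fixed dimension and degree, the optimum can be found in $q^{O(d^4)}t+q^{O(d^7)}$ operations on real numbers, where finding the roots of a polynomial of bounded degree counts as one operation. The set may be curved, and the separating direction may be any semialgebraic function of the input that has bounded complexity on each computation path. We also show that the exponent cannot be linear in $d$ for methods that only trace computation paths: for a suitable degree depending on $d$, they must trace $q^{\Omega(d^{3/2})}$ paths.

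## 1 Introduction

The ellipsoid method turns separation into optimization, with a running time that depends on the size of the numbers involved [9]. For linear programs whose inequalities are listed explicitly, this dependence has recently been removed (see Li, Tang and Fang [10] and the work of OpenAI discussed there). Those algorithms do not address a convex set that is given only by a subroutine.

In fixed dimension such sets can be handled by Megiddo's parametric search [12], which executes the subroutine on an unknown point. Norton, Plotkin and Tardos [14] proved that a separation algorithm with running time $t$ and $q$ comparisons yields an optimization algorithm with running time $O(q^dt)$. If the comparisons come in $q_1$ rounds of at most $q_2$ each, then $q$ can be replaced by $q_1\log q_2$. Cohen and Megiddo [7] obtained similar results, and Agarwala and Fernández-Baca [3] saved logarithmic factors in some cases. All of this work assumes that the comparisons are linear in the input point. A comparison is then a hyperplane, and it is decided by solving a convex problem of smaller dimension.

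A polynomial comparison is a curved surface, and the problem restricted to it is not convex. Toledo [15] overcame this by nesting the search one coordinate at a time. Each coordinate squares the number of comparisons, and the resulting time is $O((q_1\log q_2)^{2^d-1}t)$; see also the survey [2]. To our knowledge this is the best published bound for general convex sets.

In this paper we remove the linearity assumption of [14] while keeping the exponent polynomial in $d$. The comparisons may be polynomials of bounded degree, and on each computation path the separating direction may be a semialgebraic function of bounded complexity. In the real-number model with root extraction, we optimize in $q^{O(d^4)}t+q^{O(d^7)}$ time. The exponents do not depend on the degree. The bound extends to comparisons made in rounds, and to Toledo's problem of maximizing a continuous, concave, piecewise polynomial function. The gain is in the growth of the exponent with $d$. For small $d$ Toledo's bound is smaller, and for linear comparisons so is that of [14].

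Some loss against the linear case is unavoidable. We prove that for a suitable degree depending on $d$, a method that learns about the separation algorithm only by tracing its computation paths needs $q^{\Omega(d^{3/2})}$ of them, even if it is randomized. Thus the best exponent that such a method can achieve for all fixed degrees is polynomial in $d$, but not linear.

Our algorithm keeps the recursion on hyperplanes from [13, 14]. Like the nonlinear search of Fernández-Baca [8], it follows several computation paths at once. The difficulty is to keep the number of paths small, since the region not yet excluded can meet a surface in many components. We color this region and look only at points that are deep with respect to the colors, in a sense similar to Tukey's halfspace depth. Either the deep points have a short approximate description, or a recursive call with many more colors makes progress towards one. The number of sign patterns of a family of polynomials limits this recursion to depth $O(d^2)$.

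Section 2 presents the optimization algorithm. Section 3 applies it to concave functions and to comparisons made in rounds. Section 4 proves the lower bound.

## 2 From Algebraic Separation to Optimization

We first fix the model and recall some tools. We then describe three procedures that call one another, and finally bound their running time.

A semialgebraic set has *complexity* at most $b$ if it is a Boolean combination of sign conditions on at most $b$ polynomials of degree at most $b$. We call a set, or a function through its graph, *simple* if its complexity is bounded by a constant. We count operations on real numbers, and charge one step for finding the roots of a polynomial of bounded degree. A set defined from simple sets by a first-order formula of bounded size is simple. By quantifier elimination it can be computed, together with a point in it, in constant time [4]. Constant factors and powers of logarithms may depend on $d$ and on the complexities. The constants in exponents of the form $O(d^i)$ are absolute.

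An *algebraic algorithm* is a decision tree with input $z\in\mathbf R^d$. Each node branches on the sign of a polynomial of bounded degree at $z$. The *cell* of a leaf is the set of inputs that reach it. By padding, every path has exactly $q$ comparisons, and $q$ exceeds any constant we need. As usual in parametric search, we can *trace* a path in time $t\ge q$, reading each polynomial, supplying the outcome, and reading the label of the leaf.

In an *algebraic separation algorithm* for a convex set $\mathcal P$, each leaf accepts or rejects. The cell of an accepting leaf lies in $\mathcal P$. A rejecting leaf carries a simple function $a$ such that $a(z)x<a(z)z$ for every $z$ in its cell and every $x\in\mathcal P$.

We say that a set $U$ *crosses* a set $\sigma$ if it meets $\sigma$ without containing it. The following facts are known.

**Lemma 2.1** Consider $n$ simple sets in $\mathbf R^k$, where $k$ is fixed.

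(a) In $n^{O(k)}$ time one can partition $\mathbf R^k$ into $O(n^{2k})$ connected simple parts, none of which is crossed by a given set [6].

(b) For every constant $r\ge2$, one can in $O(n)$ time partition $\mathbf R^k$ into at most $C(r\log r)^{2k}$ simple parts, each crossed by at most $n/r$ of the given sets. Neither $C$ nor the complexity of the parts depends on $r$. (One applies (a) to a $(1/r)$-net; see [1, 11].)

(c) The points of $\mathbf R^k$ have $O(n^k)$ different patterns of membership in the given sets [4].

For a simple set $V$ and a polynomial $p$ of bounded degree, the *wall* $\partial_pV$ consists of the points of $V\cap\{p=0\}$ that lie in the closure of $V\cap\{p\ne0\}$. It is simple, and the sign of $p$ is constant on every connected subset of $V\setminus\partial_pV$. Its dimension is smaller than that of $V$, because $\dim(\overline X\setminus X)<\dim X$ for every nonempty semialgebraic set $X$ [5].

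By a *halfspace* of $\mathbf R^k$ we mean a set $\{x: Bx-\beta \text{ is lexicographically nonnegative}\}$, where $B$ is a $k\times k$ matrix. Halfspaces have $k(k+1)$ parameters, and their complements are convex. If $G$ is convex and $z\notin G$, then some halfspace contains $z$ and misses $G$. To see this, take a hyperplane through $z$ that has $G$ weakly on one side, and repeat inside this hyperplane.

It is convenient to solve a more general problem. An *exclusion algorithm* is an algebraic algorithm in which each leaf assigns to every $z$ in its cell a convex set $G(z)$ with $z\notin G(z)$. On each leaf, the relation $x\in G(z)$ is given by a simple set of pairs $(z,x)$.

We maintain a convex set $K$, initially $\mathbf R^d$. To *run* the algorithm on a point, we trace the path of the point to a leaf with cell $Z$, and replace $K$ by
$$K\cap\bigcap_{z\in Z}G(z).$$
Afterwards $K$ misses all of $Z$. By Lemma 2.1(a), $Z$ is a union of $q^{O(d)}$ simple sets. So a run intersects $K$ with $q^{O(d)}$ simple sets, whose complexity does not depend on how the point was chosen. We write $n\ge2$ for a bound on the number of simple sets that define $K$. Our goal is to make $K$ empty.

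Let $F$ be a flat of dimension $k$, which we identify with $\mathbf R^k$. Given partitions $\Pi_1,\dots,\Pi_s$ of $F$, a *color* is a nonempty set $\sigma_1\cap\dots\cap\sigma_s$ with $\sigma_i\in\Pi_i$. For $s=0$ the only color is $F$. A color is *alive* if it meets $K$. The procedure PRUNE$(F,\Pi_1,\dots,\Pi_s)$, shown in Figure 1, makes runs until fewer than $\rho^s$ colors are alive. In particular, PRUNE$(F)$ makes $K\cap F$ empty.

Here $\rho$ is a large integer, and we put
$$r=4(d+1)\rho,\qquad L=d(2d+1)+1 .$$
The partition $\Pi_{s+1}$ will be produced by Lemma 2.1(b) with this $r$. Its input sets will come from the sets defining $K$ and the parts of $\Pi_1,\dots,\Pi_s$, by a fixed number of quantifier eliminations and applications of Lemma 2.1(a). The complexity of the output of each of these operations depends on the complexity of the input sets, but not on their number or on $r$. Hence for $s\le L$ all parts have complexity bounded independently of $r$.

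For large $\rho$, then, each partition has at most $r^{2d+1}$ parts. By Lemma 2.1(c) there are at most $C'r^{L-1}$ colors, with $C'$ independent of $r$. We fix $\rho$ so large that $C'r^{L-1}<\rho^L$. The number of colors is then bounded by a constant, and PRUNE returns at once when $s=L$.

```
procedure PRUNE(F, Π_1, ..., Π_s);
  If F is a point, run the algorithm on it and RETURN.
  While at least ρ^s colors are alive, perform the following phase:
     Select A = ρ^s alive colors;
     Call CLEAR(F, dim F);
     If all selected colors are still alive,
        call PRUNE(E) for each hyperplane E of F given by Lemma 2.2.
end.
```
*Figure 1: The algorithm to reduce the number of alive colors.*

We shall show that every phase kills a selected color. The proof is by induction on $k$, and for fixed $k$ by downward induction on $s$. So in the next three lemmas we assume that the recursive calls to PRUNE are correct.

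Fix a phase. For a halfspace $H$ of $F$, let $\operatorname{miss}(H)$ be the number of selected colors $Y$ with $H\cap Y\cap K=\emptyset$. For $0\le j\le k$ define
$$A_j=A\Bigl(1-\frac j{d+1}\Bigr),\qquad W_j=F\setminus\bigcup\{H:\operatorname{miss}(H)\ge A_j\}.$$
These sets of deep points shrink as $K$ does. Since every point outside $K$ lies in a halfspace that misses $K$, we have
$$K\supseteq W_0\supseteq W_1\supseteq\dots\supseteq W_k .$$
The call to CLEAR will make $W_k$ empty. The first lemma shows that this is enough.

**Lemma 2.2** Suppose that $W_k=\emptyset$ and all selected colors are alive. In $n^{O(d^3)}$ time one can find at most $k+1$ hyperplanes of $F$ such that, once $K$ misses them, some selected color is no longer alive.

*Proof:* Since $A_k>0$, every point of $F$ lies in a halfspace that misses $Y\cap K$ for some selected $Y$. So the convex hulls of these sets have no common point. By Helly's theorem the same holds for $h\le k+1$ of them, say $X_1,\dots,X_h$.

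Separate the product of their hulls weakly from the diagonal of $(\mathbf R^k)^h$. This gives row vectors $a_i$, not all zero, and numbers $\beta_i$ with
$$\sum a_i=0,\qquad \sum\beta_i\le0,\qquad a_ix\le\beta_i\ \text{ for all }x\in X_i .$$
Each $X_i$ is a union of $n^{O(d)}$ simple sets. So these are $n^{O(d)}$ simple conditions on $O(d^2)$ unknowns. Trying all choices of the $h$ colors, we find a solution by Lemma 2.1(a).

Take the hyperplanes $a_ix=\beta_i$ with $a_i\ne0$. Suppose that $K$ later misses them and still meets every $X_i$. By convexity, any $x\in K\cap F$ then satisfies $a_ix\le\beta_i$ for all $i$, strictly whenever $a_i\neq0$. Adding these inequalities gives $0<0$. ■

The next lemma is the main step. It replaces the complicated set $W_{j-1}$ by a set with a short description, and loses only points outside $W_j$.

**Lemma 2.3** For $1\le j\le k$ there is a procedure APPROXIMATE$(j)$ that makes $O(\log n)$ calls to PRUNE with $s+1$ partitions of $F$, and returns a set $Q$ with
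$$W_j\text{ (at the end)}\ \subseteq\ Q\ \subseteq\ W_{j-1}\text{ (at the start)}.$$
The complement of $Q$ is a union of $\log^{O(1)}n$ simple sets.

*Proof:* At the start, use Lemma 2.1(a) to divide the sets $Y\cap K$, for selected $Y$, into $n^{O(d)}$ simple *pieces*. For each piece, the halfspaces that meet it form a simple set of parameters. Apply Lemma 2.1(a) to these sets. This divides the halfspaces into $n^{O(d^3)}$ simple *classes*, such that all halfspaces of a class meet the same pieces. Let $U_\kappa$ be the union of the halfspaces of class $\kappa$; it is simple. Pieces and classes stay fixed during the procedure.

We build a set $S$ of pieces, initially empty. A selected color $Y$ is *open* for $\kappa$ if $U_\kappa$ meets the current set $Y\cap K$, but meets no piece of color $Y$ in $S$. A pair $(\kappa,Y)$ that ceases to be open never becomes open again. A class is *bad* if it has at least $A/(d+1)$ open colors.

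While there are bad classes, take a largest family $\mathcal B$ of bad classes that have the same set $\mathcal O$ of open colors. There are two cases.

*Case 1: Some piece with color in $\mathcal O$ meets $U_\kappa$ for at least $|\mathcal B|/r$ classes $\kappa\in\mathcal B$.* Add this piece to $S$. This closes at least $|\mathcal B|/r$ open pairs.

*Case 2: There is no such piece.* Let $\Pi_{s+1}$ be the partition given by Lemma 2.1(b) for the sets $U_\kappa$, $\kappa\in\mathcal B$. Call PRUNE$(F,\Pi_1,\dots,\Pi_{s+1})$. Afterwards fewer than $\rho A$ of the refined colors are alive. Since $|\mathcal O|\ge A/(d+1)$, there is a color $Y\in\mathcal O$ such that $Y\cap K$ meets fewer than $(d+1)\rho=r/4$ parts of $\Pi_{s+1}$.

Let $\sigma$ be one of these parts, and let $x\in\sigma\cap Y\cap K$. The point $x$ lies in a piece of color $Y$. As Case 1 does not apply, fewer than $|\mathcal B|/r$ of the sets $U_\kappa$, $\kappa\in\mathcal B$, contain $x$. Any other one that meets $\sigma$ crosses it. Hence $\sigma$ meets at most $2|\mathcal B|/r$ of these sets, and $Y\cap K$ meets at most $|\mathcal B|/2$ of them. So the call has closed at least $|\mathcal B|/2$ open pairs.

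The family $\mathcal B$ contains at least a $2^{-A}$ fraction of the bad classes, and a class has at most $A$ open colors. In both cases, therefore, the number of open pairs belonging to bad classes drops by a constant fraction. After $O(\log n)$ iterations no class is bad.

Let $\operatorname{miss}_S(H)$ be the number of selected colors $Y$ such that $H$ meets no piece of color $Y$ in $S$. Return
$$Q=F\setminus\bigcup\{H:\operatorname{miss}_S(H)\ge A_{j-1}\}.$$
The pieces lie in the initial $K$, so $\operatorname{miss}_S(H)$ is at least the initial value of $\operatorname{miss}(H)$. This proves the second inclusion.

For the first, let $H$ belong to class $\kappa$, and let $Y$ be counted by $\operatorname{miss}_S(H)$. All halfspaces of $\kappa$ meet the same pieces, so $U_\kappa$ meets no piece of color $Y$ in $S$. Thus either $Y$ is open for $\kappa$, or $H\cap Y\cap K=\emptyset$. Since $\kappa$ is not bad, at the end
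$$\operatorname{miss}(H)\ge\operatorname{miss}_S(H)-\frac A{d+1}.$$
So every halfspace removed in forming $Q$ is also removed in forming $W_j$.

Finally, $|S|=O(\log n)$. By Lemma 2.1(a) the halfspaces fall into $\log^{O(1)}n$ simple families on which $\operatorname{miss}_S$ is constant. The union of each family is simple. ■

The procedure CLEAR (Figure 2) follows the exclusion algorithm on all deep points of a set $V$ at once. It keeps a list $\mathcal N_i$ of nodes at each depth $i$.

```
procedure CLEAR(V, j);
  If j = 0, run the algorithm on each point of V and RETURN.
  Let N_0 consist of the root.
  For i = 1, ..., q:
     For each node in N_(i-1), with polynomial p, call CLEAR(∂_p V, j-1);
     Let Q be the set returned by APPROXIMATE(j);
     Divide V ∩ Q into connected parts by Lemma 2.1(a);
     Run the algorithm on one point of each part;
     Let N_i be the set of nodes of depth i visited by these last runs.
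end.
```
*Figure 2: The algorithm to make $V\cap W_j$ empty.*

**Lemma 2.4** If $V\subseteq F$ is simple and $\dim V\le j\le k$, then $V\cap W_j=\emptyset$ after CLEAR$(V,j)$. Each list $\mathcal N_i$ has $\log^{O(1)}n$ nodes.

*Proof:* The bound on the lists follows from Lemmas 2.3 and 2.1(a). For the first claim we use induction on $j$. If $j=0$, then $V$ has a bounded number of points, and the runs remove them from $K\supseteq W_0$.

Let $j\ge1$. We show that after iteration $i$, the path of every $x\in V\cap W_j$ passes through each of $\mathcal N_0,\dots,\mathcal N_i$. This is clear for $i=0$. For $i\ge1$, the path passes through $\mathcal N_0,\dots,\mathcal N_{i-1}$, because $W_j$ only shrinks.

When APPROXIMATE is called in iteration $i$, the set $W_{j-1}$ misses the walls of all nodes in these earlier lists, by induction on $j$. By Lemma 2.3, $Q$ misses these walls too, and $x\in Q$. Hence the first $i$ polynomials on the path of $x$ have constant signs on the connected part of $V\cap Q$ that contains $x$. The point chosen in this part reaches the same node of depth $i$ as $x$, so this node is in $\mathcal N_i$.

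After iteration $q$, any $x\in V\cap W_j$ lies in the cell of a leaf reached by a run. Then $x\notin K$, contrary to $W_j\subseteq K$. ■

Lemmas 2.4 and 2.2 show that each phase kills a color. Thus PRUNE is correct and has a bounded number of phases.

**Theorem 2.5** For fixed $d$, given an exclusion algorithm with time $t$ and $q$ comparisons, one can make $K$ empty with $q^{O(d^4)}$ runs and $q^{O(d^7)}$ further operations.

*Proof:* Call PRUNE$(\mathbf R^d)$. Put $e=Ld(d+1)/2=O(d^4)$, and consider the computation until it ends or has made $q^{e+1}$ runs. During this period $n=q^{O(d^4)}$, so $\log n=O(\log q)$.

Let $T(k,s)$ bound the number of runs and procedure calls made in this period by one call to PRUNE with a $k$-dimensional flat and $s$ partitions. Then $T(0,0)$ and $T(k,L)$ are constants. By Lemmas 2.3 and 2.4, CLEAR$(F,k)$ generates $q^k\log^{O(1)}q$ runs and calls, not counting those inside recursive calls to PRUNE. Therefore
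$$T(k,s)\le q^k\log^{O(1)}q\cdot T(k,s+1)+O(T(k-1,0)).$$
It follows that $T(k,0)\le q^{kL}\log^{O(1)}q\cdot T(k-1,0)$, and so $T(d,0)\le q^e\log^{O(1)}q$. This is less than $q^{e+1}$ for large $q$, so the period is the whole computation.

Each phase, each iteration of CLEAR and each iteration of APPROXIMATE takes $n^{O(d^3)}$ time apart from its runs and calls. In particular, the open pairs are found by dividing the current sets $Y\cap K$ into simple parts and testing each part against each $U_\kappa$. The total is $q^{O(d^7)}$. ■

**Theorem 2.6** Let $d$ be fixed. Given a vector $c$ and an algebraic separation algorithm for a convex set $\mathcal P\subseteq\mathbf R^d$, with time $t$ and $q$ comparisons, the following can be done deterministically in $q^{O(d^4)}t+q^{O(d^7)}$ time: decide whether $\mathcal P$ is empty, compute $\sup\{cx:x\in\mathcal P\}$, and find a maximizer if there is one.

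*Proof:* Put $G(z)=\{x:a(z)x<a(z)z\}$ at rejecting leaves, and $G(z)=\{x:cx>cz\}$ at accepting leaves. Apply Theorem 2.5, and let $Z^*\subseteq\mathcal P$ be the union of the cells of the accepting leaves that were reached.

Since $K$ is empty, each $x\in\mathcal P$ lies outside one of the sets $G(z)$ that were used. This $z$ cannot be rejected, so $z\in Z^*$ and $cz\ge cx$. It is therefore enough to optimize over $Z^*$, which is a union of $q^{O(d^4)}$ simple sets. ■

## 3 Applications to Concave Maximization

We now turn to the problem studied by Toledo [15]. An *algebraic evaluation algorithm* for a function $f:\mathcal P\to\mathbf R$ is an algebraic separation algorithm for $\mathcal P$ in which each accepting leaf carries a polynomial $g$ of bounded degree, equal to $f$ on its cell. In Toledo's formulation a rejected point $z$ comes with a concave polynomial $p$ that is negative at $z$ and nonnegative on $\mathcal P$. This is the special case $a(z)=-\nabla p(z)$.

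**Theorem 3.1** Let $d$ be fixed, and let $f$ be a continuous concave function on a convex set $\mathcal P\subseteq\mathbf R^d$. Given an algebraic evaluation algorithm for $f$ with time $t$ and $q$ comparisons, one can compute $\sup f$, and a maximizer if there is one, in $q^{O(d^4)}t+q^{O(d^7)}$ time.

*Proof:* We follow the proof of Theorem 2.6. All that is needed is, for accepted $z$, a convex set $G(z)$ that excludes $z$ and contains $\mathcal P_z=\{x\in\mathcal P:f(x)>f(z)\}$. We find one by symbolic perturbation, constructing flats $\mathbf R^d=E_d\supset\dots\supset E_0=\{z\}$.

Let $\delta$ bound the degrees of the comparisons. Given $E_i$, choose a basis $v_1,\dots,v_i$ of its directions, and put
$$z_\epsilon=z+\sum_{l=1}^i\epsilon^{(\delta+1)^{l-1}}v_l .$$
Different monomials of degree at most $\delta$ in the coordinates of $E_i$ become different powers of $\epsilon$. So a polynomial of degree at most $\delta$ that vanishes on this curve vanishes on $E_i$. Hence for all small $\epsilon>0$ the point $z_\epsilon$ reaches one fixed leaf, and so does a neighborhood of $z_\epsilon$ in $E_i$. We find this leaf by examining the lowest nonzero coefficient in $\epsilon$ at each comparison.

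Let $a_\epsilon$ be the projection of $a(z_\epsilon)$, or of $-\nabla g(z_\epsilon)$ if the leaf accepts, onto the directions of $E_i$. Each $x\in\mathcal P_z\cap E_i$ satisfies $a_\epsilon(x-z_\epsilon)<0$ for small $\epsilon$. At an accepting leaf this follows from concavity, since $f(x)>f(z_\epsilon)$ by continuity.

If $a_\epsilon=0$ for all small $\epsilon$, then $\mathcal P_z\cap E_i$ is empty and we put $a_i=v_1^T$. Otherwise put $a_i=\lim_{\epsilon\downarrow0}a_\epsilon/\|a_\epsilon\|$, which exists because the function is bounded and semialgebraic. In both cases $a_i(x-z)\le0$ on $\mathcal P_z\cap E_i$. Let $E_{i-1}=\{x\in E_i:a_i(x-z)=0\}$.

Let $G(z)$ be the set of $x$ for which $(a_d(x-z),\dots,a_1(x-z))$ is lexicographically negative. It has the required properties. Given the leaves reached so far, all the vectors and coefficients above are simple functions of $z$. So each sign is determined by a bounded number of polynomial comparisons on $z$. We have obtained an exclusion algorithm with $O(q)$ comparisons and time $O(t)$, and Theorem 2.5 applies. ■

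Megiddo's multidimensional search [13] determines the signs of $n\ge2$ affine functions at a point in fixed dimension, using $O(\log n)$ adaptively chosen affine comparisons and $O(n)$ other operations. As in [14, 15], this helps when comparisons come in rounds.

**Corollary 3.2** If the algorithm in Theorem 2.6 or Theorem 3.1 makes $q_1$ rounds of at most $q_2\ge2$ simultaneous comparisons, then these theorems hold with $q=q_1\log q_2$.

*Proof:* Polynomials of bounded degree are affine functions of a bounded number of monomials. Apply Megiddo's search to each round, in the space of these monomials. The result is an algebraic algorithm with $O(q_1\log q_2)$ comparisons and time $O(t)$. ■

## 4 A Lower Bound on the Exponent

In this section the optimizer knows nothing about the separation algorithm except what it learns from *probes*. A probe walks from the root to a leaf, choosing each branch by an arbitrary rule from the labels seen so far. Its *answer* is the sequence of labels. Both ordinary and symbolic executions are probes, so the algorithm of Section 2 fits this model.

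The rejecting leaves of our trees carry fixed linear inequalities. A tree *separates* a polytope $K$ *on* a set $U$ if every $z\in U$ is either accepted and in $K$, or reaches an inequality that holds on $K$ and fails at $z$.

We hide $K$ behind a sequence of random keys from $[N]=\{1,\dots,N\}$. A *maze* of *length* $M$ and *leak* $\pi$ is a family of trees $T(w)$, $w\in[N]^M$, with the following property. For each $1\le i\le M$ there are trees $D_i(w_1,\dots,w_i)$, called *decoys*, that have no accepting leaves. For every probe and every choice of $w_1,\dots,w_{i-1}$, the answers in $T(w)$ and in $D_i(w_1,\dots,w_i)$ differ with probability at most $\pi$, when the remaining keys are uniformly random. A single tree is a maze of length 0 and leak 0.

**Lemma 4.1** For uniformly random $w$, an algorithm that makes $M'\le M$ probes to $T(w)$ reaches an accepting leaf with probability at most $M'\pi$.

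*Proof:* Fix the algorithm's random choices, and imagine that its $i$th probe is answered from $D_i$. That probe then depends only on $w_1,\dots,w_{i-1}$. So its answer in $T(w)$ is different with probability at most $\pi$. If no answer differs, the real execution equals the imagined one, which never sees an accepting leaf. ■

Mazes are joined by a construction that we call a *lock*. Its ingredients are:

- a maze $T_1(u)$, $u\in[N]^{M_1}$, of leak $\pi_1$;
- for each $u$ and each $\omega\in[N]$, a maze $T_{u\omega}$ of length $M_2$ and leak $\pi_2$, and a tree $R_{u\omega}$ with no accepting leaves;
- a fixed tree, the *gate*, each of whose leaves is declared *hot* for at most $h$ values of $\omega$. Some of its leaves may carry inequalities.

The tree for the keys $(u,\omega,v)$ starts with the gate. At a leaf that is hot for $\omega$ it continues with $T_{u\omega}(v)$. At any other leaf it returns the leaf's inequality if there is one. If there is none, it continues with $T_1(u)$, in which every accepting leaf is replaced by $R_{u\omega}$.

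**Lemma 4.2** A lock is a maze of length $M_1+1+M_2$ and leak $\max\{\pi_1+h/N,\pi_2\}$.

*Proof:* The leaf of the gate reached by a given probe does not depend on the keys. For $i\le M_1+1$ it is therefore hot with conditional probability at most $h/N$. For these $i$ the decoy treats no leaf as hot. If $i\le M_1$, it also replaces the modified $T_1(u)$ by the $i$th decoy of $T_1$. A probe that gets the same answer in $T_1(u)$ as in that decoy does not enter $R_{u\omega}$. For $i>M_1+1$, replace $T_{u\omega}(v)$ by its own decoy. ■

In what follows, $R_{u\omega}$ checks the boundedly many inequalities of a polytope $K_{u\omega}$ and returns a violated one. If none is violated, it returns an arbitrary inequality.

Fix $k\ge3$, and let $m\ge1$ and $N\ge2k$ be parameters. We call mazes *good* if their length depends only on $m$, their leak is $O(1/N)$, their depth is $O(m\log N)$, and their degree is bounded. A *graph* will mean the graph $V\subseteq\mathbf R^n$ of a polynomial map with at least $k^2$ dependent coordinates. It is *$e$-hard* if for all $m$ and $N$, and every open set $\Omega$ that meets $V$, there is a good maze of length at least $m^e-1$ of the following kind: each of its trees separates, on $\mathbf R^n$, a closed cube of positive size that lies in $\Omega$ and has its center on $V$. A single point of $\mathbf R^{k^2}$ is a 0-hard graph.

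**Lemma 4.3** If $\mathbf R^n$ contains an $e$-hard graph $V$, then $\mathbf R^{n+2k-2}$ contains an $(e+k^2)$-hard graph.

*Proof:* Arrange $k^2$ dependent coordinates of $V$ as a $k\times k$ matrix, and write $x+Y$ for the result of adding the matrix $Y$ to these coordinates of $x$. There is a polynomial map $\Phi$ with $\Phi(x+Y)=Y$ for all $x\in V$. Put
$$\nu(\tau)=(1,\tau,\dots,\tau^{k-1})^T,\qquad \mu(\tau)=(\tau,\dots,\tau^{2k-2}),$$
$$V^+=\{(x+\nu(\tau)y,\ \mu(\tau)):x\in V,\ y\in\mathbf R^{1\times k},\ \tau\in\mathbf R\}.$$
The free coordinates of $V^+$ are those of $V$, the first row of the matrix, and $\tau$. It loses $k$ dependent coordinates and gains $2k-3\ge k$, so it is a graph.

For $b\in\mathbf R^{2k-2}$ let $H(b)=(b_{i+j})_{0\le i,j<k}$ be the Hankel matrix with $b_0=1$. Then $H(\mu(\tau))=\nu(\tau)\nu(\tau)^T$. The construction rests on the classical fact that $H$ has rank one on the curve $\mu$, but is invertible in the interior of its convex hull.

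Let $\Omega$ contain the point $(x_0+\nu(\tau_0)y_0,\mu(\tau_0))$ of $V^+$. Let $I$ be a closed cube centered at $\mu(\tau_0)$. For $x\in V$ and a $k\times k$ matrix $\theta$ define the polytope
$$K(x,\theta,\epsilon)=\{(z,b):b\in I,\ \|z-H(b)\theta-x\|_\infty\le\epsilon\}.$$
Let $\theta_0$ have first row $y_0$ and zeros elsewhere. Choose $I$ and $\epsilon_0>0$ so small that $K(x_0,\theta_0,\epsilon_0)\subseteq\Omega$.

Choose $N$ distinct points $\mu(\tau_1),\dots,\mu(\tau_N)$ in the interior of $I$. A hyperplane contains at most $2k-2$ of them. An interior point $b$ of their convex hull is a combination of all of them with positive weights, so $H(b)$ is positive definite. Move each facet of the hull inward, by so little that the chosen points off the facet still satisfy its inequality strictly. These $N^{O(1)}$ inequalities define a compact set $J$ in the interior of the hull. Put $U=\mathbf R^n\times J$.

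*Claim.* For $0\le i\le k^2$ and every $K(x,\theta,\epsilon)$ with $\epsilon>0$, there is a good maze of length at least $m^{e+i}-1$ with the following property. Each of its trees separates on $U$ a polytope $K(x',\theta',\epsilon')\subseteq K(x,\theta,\epsilon)$, where $\epsilon'>0$ and $\theta'$ differs from $\theta$ in at most its first $i$ entries.

For $i=0$, use the hardness of $V$ with the open cube of radius $\epsilon$ about $x$, and substitute the affine expression $z-H(b)\theta$ for the input.

For $i\ge1$ we construct such mazes of length at least $lm^{e+i-1}$, by induction on $l=0,\dots,m$. For $l=0$ take a tree that checks the inequalities of $K(x,\theta,\epsilon)$. For $l\ge1$ we use a lock. Let $T_1$ be the maze for $i-1$, with polytopes $K(x_u,\theta_u,\epsilon_u)$. The $i$th entry of $\theta_u$ has the same value $\alpha$ for all $u$. Obtain $\theta_{u\omega}$ by adding $\omega\eta$ to this entry. Here $\eta>0$ is so small that all entries of $H(b)(\theta_{u\omega}-\theta_u)$ have absolute value at most $\epsilon_u/2$, for all $b\in I$ and all of the finitely many $u$ and $\omega$.

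The gate finds by binary search the $\omega$ for which $\alpha+\omega\eta$ is nearest to the $i$th entry of $H(b)^{-1}\Phi(z)$. After multiplication by $\det H(b)$, which is positive on $U$, its comparisons are polynomials of bounded degree. A leaf is hot for the value it reports.

On the compact set $K(x_u,\theta_{u\omega},0)\cap U$ we have $H(b)^{-1}\Phi(z)=\theta_{u\omega}$. So for small positive $\epsilon'\le\epsilon_u/2$, the polytope $K_{u\omega}=K(x_u,\theta_{u\omega},\epsilon')$ lies in $K(x_u,\theta_u,\epsilon_u)$, and all its points in $U$ reach leaves that are hot for $\omega$. Let $T_{u\omega}$ be the maze for $l-1$ that starts from $K_{u\omega}$.

A point of $U$ at a hot leaf is treated correctly by $T_{u\omega}$. Any other point of $U$ lies outside $K_{u\omega}$, and is correctly rejected by $T_1(u)$ or by $R_{u\omega}$. By Lemma 4.2 the leak exceeds that for $i-1$ by at most $1/N$, whatever the value of $l$. The depth exceeds that for $i-1$ by $O(l\log N)$. Taking $l=m$ proves the claim.

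We finish with one more lock. Let $T_1$ be the maze of the claim for $i=k^2$ and $K(x_0,\theta_0,\epsilon_0)$, with polytopes $K(x_u,\theta_u,\epsilon_u)$. The gate either finds an inequality of $J$ that $b$ violates, or reports that $b\in J$. By Megiddo's search it has depth $O(\log N)$. A leaf with an inequality is hot for $\omega$ if $\mu(\tau_\omega)$ violates that inequality, which happens for at most $2k-2$ values of $\omega$. The other leaves are never hot.

The point
$$\bigl(x_u+H(\mu(\tau_\omega))\theta_u,\ \mu(\tau_\omega)\bigr)$$
lies on $V^+$ and in the interior of $K(x_u,\theta_u,\epsilon_u)$. It is not in $U$, because $H(\mu(\tau_\omega))$ is singular. Let $K_{u\omega}$ be a cube about this point, so small that it lies in that polytope and all its points violate the same inequalities of $J$. Let $T_{u\omega}$ be a single tree that checks the inequalities of this cube.

The resulting tree separates $K_{u\omega}$ on the whole space. This is clear at hot leaves. The inequality of a leaf that is not hot holds on the cube. Finally, a point with $b\in J$ lies in $U$ and outside the cube, so it is correctly rejected by $T_1(u)$ or by $R_{u\omega}$. The maze is good by Lemma 4.2. ■

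**Theorem 4.4** Let $d\ge27$ and $k=\lfloor\sqrt{d/3}\rfloor$. There is a degree bound, depending only on $d$, for which the following holds. Suppose that a randomized algorithm has access, through probes only, to an algebraic separation algorithm with this degree bound and $q$ comparisons for a nonempty set $\mathcal P\subseteq\mathbf R^d$. If it finds a point of $\mathcal P$ with probability at least $1/2$ on every instance, then it makes $\Omega((q/\log q)^{k^3})$ probes in the worst case.

*Proof:* Start with a point in $\mathbf R^{k^2}$ and apply Lemma 4.3 $k$ times. This gives an $e$-hard graph with $e=k^3$ in dimension $3k^2-2k\le d$. Leave the remaining coordinates unconstrained.

Take $N=m^{e+1}$, and choose $m=\Theta(q/\log q)$ so that the depth is at most $q$. An algorithm that finds a point of $\mathcal P$ can reach an accepting leaf with one more probe. If it makes at most $m^e-2$ probes, then by Lemma 4.1 it succeeds on a random tree of the maze with probability $O(m^e/N)=O(1/m)$. This is less than $1/2$ for large $q$. ■

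**Remark:** Theorems 2.5 and 4.4 place the best exponent of $q$ in the number of probes between $\Omega(d^{3/2})$ and $O(d^4)$. We do not know its exact order.

## References

[1] P. K. Agarwal and J. Matoušek. On range searching with semialgebraic sets. *Discrete & Computational Geometry*, 11:393–418, 1994.

[2] P. K. Agarwal and M. Sharir. Efficient algorithms for geometric optimization. *ACM Computing Surveys*, 30:412–458, 1998.

[3] R. Agarwala and D. Fernández-Baca. Weighted multidimensional search and its application to convex optimization. *SIAM Journal on Computing*, 25:83–99, 1996.

[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] B. Chazelle, H. Edelsbrunner, L. J. Guibas, and M. Sharir. A singly exponential stratification scheme for real semi-algebraic varieties and its applications. *Theoretical Computer Science*, 84:77–105, 1991.

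[7] E. Cohen and N. Megiddo. Maximizing concave functions in fixed dimension. In *Complexity in Numerical Optimization*. World Scientific, 1993.

[8] D. Fernández-Baca. On nonlinear parametric search. *Algorithmica*, 30:1–11, 2001.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[11] J. Matoušek. Approximations and optimal geometric divide-and-conquer. *Journal of Computer and System Sciences*, 50:203–208, 1995.

[12] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM*, 30:852–865, 1983.

[13] N. Megiddo. Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, 31:114–127, 1984.

[14] C. H. Norton, S. A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension. Technical Report 866, School of Operations Research and Industrial Engineering, Cornell University, 1989. Also in *Journal of Algorithms*, 13:79–98, 1992.

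[15] S. Toledo. Maximizing non-linear concave functions in fixed dimension. In *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, 1992. Full version in *Complexity in Numerical Optimization*, World Scientific, 1993.
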